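# Strong convergence for monotone operators and continuous pseudocontractive mappings in Hadamard spaces and in CAT(1) spaces of diameter less than π/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Jung proved the strong convergence, in a Hilbert space, of an iteration towards a common solution of a continuous monotone variational inequality, a maximal monotone inclusion and a fixed point problem for a continuous pseudocontraction. We extend his theorem, under weaker control conditions, to all complete CAT(0) spaces and all complete CAT(1) spaces of diameter less than π/2. No local compactness is assumed, and the iteration may be steered by any uniformly continuous strong pseudocontraction. The main step is an existence theorem for variational inequalities, which provides the resolvents of the two continuous mappings. The set-valued operator is required to satisfy the range condition, and we show that maximality alone is not enough. In CAT(1) spaces of diameter at most Δ < π/2, every contraction with constant k < cos Δ may be used for steering, while for every k ∈ (cos Δ, 1) the iteration can diverge. Applications to convex minimization and equilibrium problems are given.

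## 1. Introduction

Variational inequalities, monotone inclusions and fixed point equations often describe different constraints on the same unknown. One then looks for a common solution by a method that treats each constraint separately. When the unknown lies on a manifold, a tree or a polyhedral complex, the method has to work without a linear structure.

Let $C$ be a closed subspace of a real Hilbert space $H$. Let $A:C\to H$ be continuous and monotone, let $B$ be maximal monotone with domain in $C$, and let $T:C\to C$ be a continuous pseudocontraction. Denote their resolvents by $A_r$, $J_r^B$ and $T_r$; for the first and the last, see Zegeye [25]. Jung [8] considered the iteration

$$y_n=\alpha_n\gamma Vx_n+(I-\alpha_n\mu G)x_n,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)T_{r_n}J^B_{r_n}A_{r_n}y_n, \tag{1.1}$$

which combines the methods of Moudafi [17] and Yamada [24]. Here $V,G:C\to C$ are Lipschitzian, $G$ is strongly monotone, and the constants are restricted so that $I-\mu G+\gamma V$ is a contraction. He assumed that

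$$\alpha_n\to0,\quad \sum\alpha_n=\infty,\quad 0<\liminf\beta_n\le\limsup\beta_n<1,\quad \inf r_n>0,\quad r_{n+1}-r_n\to0. \tag{1.2}$$

By [8, Theorem 3.2], if $Fix(T)\cap VI(C,A)\cap B^{-1}0$ is nonempty, then $\{x_n\}$ converges strongly to the solution of the variational inequality for $\mu G-\gamma V$ over this set. In Hilbert spaces, weaker conditions than (1.2) are known for closely related schemes; see [2] and, for vanishing resolvent parameters, [26].

Several parts of this theory have been carried over to geodesic spaces. For Halpern's iteration in CAT(0) spaces, see Saejung [21], and for strongly convergent proximal methods, see Sipoş [22] and Kimura and Kohsaka [12]. Piątek [20] studied viscosity iterations in CAT($\kappa$) spaces under a smallness condition on the contraction constant. Monotone operators in CAT(0) spaces were treated by Khatibzadeh and Ranjbar [10] and by Chaipunya, Kohsaka and Kumam [5], with the existence of resolvents as a hypothesis. Existence theorems are available on finite-dimensional Hadamard manifolds [14, 18], for variational inequalities associated with nonexpansive mappings [9], and for equilibrium problems under the convex hull finite property [11]. In Banach spaces, the existence theory for continuous pseudocontractions goes back to Martin [16] and Deimling [7].

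Two difficulties arise in extending Jung's theorem. First, the sets used in Minty's existence argument need not be convex in a CAT(0) space (Example 3.7), and no compactness is available in their place. Thus it is not clear that $A_r$ and $T_r$ exist. Second, the convergence proof passes to a weak limit in a linear functional, and this step has no direct counterpart for Alexandrov angles.

In this paper, we overcome both difficulties in complete CAT(0) spaces and in complete CAT(1) spaces of diameter less than $\pi/2$.

- We prove that every continuous pseudocontraction from a nonempty closed convex set into the space has resolvents (Theorem 2.4 and Lemma 2.6).
- We prove strong convergence of the geodesic form of (1.1) when a common solution exists and $B$ satisfies the range condition (Theorem 3.2). The steering map may be any uniformly continuous strong pseudocontraction. Jung's theorem is a special case.
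- In positive curvature, we show that $\cos\Delta$ is the threshold for the constant of a steering contraction, where $\Delta$ bounds the diameter (Corollary 3.4 and Example 3.6).

To our knowledge, these results are new in this generality. The contribution lies in the class of spaces and mappings; we claim no novelty for the control conditions in the Hilbert case.

## 2. Preliminaries and lemmas

We refer to [3] for CAT($\kappa$) spaces. Throughout, $(X,d)$ is one of the following, with the indicated constants:

- a complete CAT(0) space (a Hadamard space), with $c=L=1$;
- a complete CAT(1) space with $\operatorname{diam}X\le\Delta$, where $0<\Delta<\pi/2$, with $c=\Delta\cot\Delta$ and $L=\Delta/\sin\Delta$.

By rescaling, the second case covers complete CAT($\kappa$) spaces with $\kappa>0$ and diameter less than $\pi/(2\sqrt\kappa)$.

We write $(1-t)x\oplus tp$ for the point of the geodesic from $x$ to $p$ at distance $t\,d(x,p)$ from $x$. The tangent cone $T_xX$ is the Euclidean cone over the space of directions at $x$. It carries the pairing $\langle v,v'\rangle=|v||v'|\cos\angle(v,v')$. The vector of length $d(x,p)$ pointing towards $p$ is $\log_xp$. We put

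$$[p,y]_x=\langle\log_xp,\log_xy\rangle=d(x,p)\,d(x,y)\cos\angle_x(p,y).$$

This expression is symmetric in $p$ and $y$, and it vanishes if either point equals $x$. In a Hilbert space it is $\langle p-x,y-x\rangle$.

The first lemma collects standard comparison facts (see [3, Chapters II.1 and II.3] and [19]).

**Lemma 2.1.** *Let $x,p,p',y\in X$ and $x_t=(1-t)x\oplus tp$.*

(i) *The function $d(\cdot,y)$ is convex, and*
$$d^2(x_t,y)\le(1-t)d^2(x,y)+t\,d^2(p,y)-c\,t(1-t)d^2(x,p). \tag{2.1}$$
*If $d(x,y),d(p,y)\le s$, where $0<s<\pi/2$, then (2.1) also holds with $s\cot s$ in place of $c$.*

(ii) *The right derivative of $t\mapsto\frac12d^2(x_t,y)$ at $0$ is $-[p,y]_x$. The function $(x,p,y)\mapsto[p,y]_x$ is lower semicontinuous.*

(iii) *We have*
$$2[p,y]_x\ge d^2(x,y)-d^2(p,y)+c\,d^2(x,p), \tag{2.2}$$
$$[p,y]_x\ge d(x,y)\big(d(x,y)-d(p,y)\big), \tag{2.3}$$
$$\big|[p,y]_x-[p',y]_x\big|\le L\,d(p,p')\,d(x,y). \tag{2.4}$$

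*Proof.* On a spherical cap of radius $s<\pi/2$, the distance from the centre is convex, and half of its square has Hessian at least $s\cot s$. Hence (i) follows by comparison with the sphere or the plane. For its last assertion, recall that CAT(0) spaces are CAT(1).

The first assertion of (ii) is the first variation formula [3, Corollary II.3.6]. By convexity,
$$[p,y]_x=\sup_{0<t\le1}\frac{d^2(x,y)-d^2(x_t,y)}{2t},$$
which is a supremum of continuous functions. Inequalities (2.2) and (2.3) follow by differentiating the two convexity inequalities of (i) at $t=0$.

On a cap of radius $\Delta$, the logarithm at the centre is $\Delta/\sin\Delta$-Lipschitzian, and in the plane it is an isometry. Since Alexandrov angles do not exceed comparison angles, $\log_x:X\to T_xX$ is $L$-Lipschitzian. Now let $v,v',w\in T_xX$. Draw plane vectors of lengths $|v|,|v'|$ at polar angles $\angle(v,w),\angle(v',w)$. By the triangle inequality for angles, their distance is at most the distance between $v$ and $v'$. Thus $\langle\cdot,w\rangle$ is $|w|$-Lipschitzian, and (2.4) follows. ∎

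A function $h$ is *strongly convex with constant $b>0$* if
$$h((1-t)x\oplus ty)\le(1-t)h(x)+th(y)-b\,t(1-t)d^2(x,y).$$
Suppose that such a function is proper, lower semicontinuous and bounded below on a closed convex set $C$. Then minimizing sequences are Cauchy. So $h$ has a unique minimizer $z$ on $C$, and

$$h(y)\ge h(z)+b\,d^2(y,z),\qquad y\in C. \tag{2.5}$$

In particular, let $w_1,\dots,w_m\ge0$, not all zero. By Lemma 2.1, a point $z\in C$ minimizes $\sum w_id^2(\cdot,p_i)$ on $C$ if and only if

$$\sum_iw_i[p_i,y]_z\le0,\qquad y\in C. \tag{2.6}$$

For $m=1$, this characterizes the metric projection $P_C$. The point $z=(1-t)x\oplus tp$ minimizes $(1-t)d^2(\cdot,x)+t\,d^2(\cdot,p)$ on $X$, so

$$(1-t)[x,y]_z+t[p,y]_z\le0,\qquad y\in X. \tag{2.7}$$

Let $W:C\to X$, and consider the inequality

$$[Wx,y]_x+[Wy,x]_y\ge\sigma d^2(x,y),\qquad x,y\in C. \tag{2.8}$$

We call $W$ *pseudocontractive* if (2.8) holds with $\sigma=0$, and *$\sigma$-strongly pseudocontractive* if it holds with $\sigma>0$. We put
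$$S(C,W)=\{x\in C:[Wx,y]_x\le0\text{ for all }y\in C\}=Fix(P_CW).$$
If $W(C)\subset C$, then $S(C,W)=Fix(W)$.

In a Hilbert space, pseudocontractivity means that $A=I-W$ is monotone, which is the usual definition, and $S(C,W)=VI(C,A)$. On a Hadamard manifold, a continuous monotone vector field $A$ corresponds in the same way to $Wx=\exp_x(-Ax)$.

**Lemma 2.2.** *A $k$-Lipschitzian mapping satisfies (2.8) with $\sigma=c-kL$. In particular,*
$$[u,y]_x+[u,x]_y\ge c\,d^2(x,y),\qquad u,x,y\in X. \tag{2.9}$$

*Proof.* By (2.2), $2[y,u]_x\ge d^2(x,u)-d^2(y,u)+c\,d^2(x,y)$. Adding the inequality with $x$ and $y$ interchanged gives (2.9). Now take $u=Wx$ and apply (2.4) to the second term. ∎

**Remark 2.3.** In CAT(0) spaces, pseudocontractions are often defined through the quasilinearization of Berg and Nikolaev [1], that is, by
$$d^2(Wx,y)+d^2(Wy,x)-d^2(Wx,x)-d^2(Wy,y)\le2d^2(x,y).$$
By (2.2), this implies our definition. The converse is false. If $\xi$ is a nonzero Killing field of the hyperbolic plane and $Wx=\exp_x\xi(x)$, then the left side of (2.8) vanishes identically. Since (2.2) is strict for nondegenerate hyperbolic triangles, the displayed inequality fails.

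We now prove the existence theorem. Step 2 adapts an estimate of Kobayashi [13] for accretive operators. The averaging in Step 3 is in the spirit of Bruck [4], but we keep the averaging measures instead of forming their barycentres.

**Theorem 2.4.** *Let $C\subset X$ be nonempty, closed and convex, let $W:C\to X$ be continuous, and let $u\in X$ and $w\ge0$. Put*
$$\Phi(x,y)=[Wx,y]_x+w[u,y]_x.$$
*Suppose that, for some $\sigma>0$,*
$$\Phi(x,y)+\Phi(y,x)\ge\sigma d^2(x,y),\qquad x,y\in C. \tag{2.10}$$
*Then there is exactly one $z\in C$ such that $\Phi(z,y)\le0$ for all $y\in C$.*

*Proof.* Uniqueness is immediate from (2.10). Put $m(y)=d(y,Wy)+w\,d(y,u)$. Since $|\Phi(y,x)|\le m(y)d(x,y)$, we have

$$\Phi(x,y)\ge\sigma d^2(x,y)-m(y)d(x,y)\ge-\frac{m(y)^2}{4\sigma}. \tag{2.11}$$

Fix $o\in C$, put $R=(m(o)+1)/\sigma$, and let $\varepsilon\in(0,1]$.

**Step 1.** We construct a bounded sequence of approximately implicit steps. For $x\in C$ and $t>0$, let $Z(x,t)$ be the minimizer on $C$ of
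$$d^2(\cdot,x)+t\,d^2(\cdot,Wx)+tw\,d^2(\cdot,u).$$
Comparison with the value at $x$ gives

$$d^2(Z(x,t),x)\le t\big(d^2(x,Wx)+w\,d^2(x,u)\big). \tag{2.12}$$

Set $x_0=o$. Given $x_{n-1}$, let $t_n$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that

$$L\,d\big(WZ(x_{n-1},t),Wx_{n-1}\big)\le\varepsilon, \tag{2.13}$$

and set $x_n=Z(x_{n-1},t_n)$. Such a $t$ exists by (2.12) and the continuity of $W$. From (2.6), (2.4) and (2.13), we obtain

$$[x_{n-1},y]_{x_n}+t_n\Phi(x_n,y)\le\varepsilon t_nd(x_n,y),\qquad y\in C. \tag{2.14}$$

Together with (2.3) and (2.11), this yields

$$(1+\sigma t_n)d(x_n,y)\le d(x_{n-1},y)+t_n(m(y)+\varepsilon). \tag{2.15}$$

Taking $y=o$, we see by induction that $d(x_n,o)\le R$ for all $n$.

**Step 2.** We show that $s_n=t_1+\dots+t_n$ tends to infinity. Put $D_{i,j}=d(x_i,x_j)$. Multiply (2.14) for $(n,y)=(i,x_j)$ by $t_j$, multiply it for $(n,y)=(j,x_i)$ by $t_i$, and add. By (2.3) and (2.10),

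$$(t_i+t_j)D_{i,j}\le t_jD_{i-1,j}+t_iD_{i,j-1}+2\varepsilon t_it_j. \tag{2.16}$$

Fix $k\ge1$. We claim that, for $k\le j\le i$,
$$D_{i,j}\le E_{i,j}:=(s_i-s_j)m(x_k)+\varepsilon(s_i+s_j-2s_k).$$
This is trivial for $i=j$, and it follows from (2.15) for $j=k$. For $k<j<i$, it follows by induction on $i+j$ from (2.16) and the identity
$$t_jE_{i-1,j}+t_iE_{i,j-1}+2\varepsilon t_it_j=(t_i+t_j)E_{i,j}.$$

Suppose that $s_n\to s<\infty$. Then $\limsup_{i,j\to\infty}D_{i,j}\le2\varepsilon(s-s_k)$ for every $k$, so $x_n$ converges to some $\bar x\in C$. By (2.12) and the continuity of $W$ at $\bar x$, there is $\delta\in(0,1]$ such that (2.13) holds for all $t\le\delta$ and all large $n$. Hence $t_n\ge\delta/2$ for large $n$, a contradiction.

**Step 3.** We show that averages along these sequences concentrate at one point. By (2.2), the first term of (2.14) is at least $\frac12\big(d^2(x_n,y)-d^2(x_{n-1},y)\big)$. Summing, we get
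$$\sum_{n=1}^Nt_n\Phi(x_n,y)\le\tfrac12d^2(o,y)+\varepsilon s_N\big(R+d(o,y)\big).$$
Choose $N$ with $s_N\ge1/\varepsilon$, and let $\nu_\varepsilon=s_N^{-1}\sum_{n=1}^Nt_n\delta_{x_n}$. This probability measure is supported within distance $R$ of $o$, and

$$\int\Phi(x,y)\,d\nu_\varepsilon(x)\le\varepsilon\big(\tfrac12d^2(o,y)+R+d(o,y)\big),\qquad y\in C. \tag{2.17}$$

Integrate (2.17) in $y$ against $\nu_{\varepsilon'}$, interchange $\varepsilon$ and $\varepsilon'$, and add. With $K=(R^2/2+2R)/\sigma$, inequality (2.10) gives
$$\iint d^2(x,y)\,d\nu_\varepsilon(x)\,d\nu_{\varepsilon'}(y)\le K(\varepsilon+\varepsilon').$$
Taking $\varepsilon'=\varepsilon$, we find $z_\varepsilon\in C$ with $\int d^2(x,z_\varepsilon)\,d\nu_\varepsilon(x)\le2K\varepsilon$. By Minkowski's inequality,
$$d(z_\varepsilon,z_{\varepsilon'})\le\sqrt{2K\varepsilon}+\sqrt{K(\varepsilon+\varepsilon')}+\sqrt{2K\varepsilon'}.$$
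Therefore $z_\varepsilon$ converges to some $z\in C$ as $\varepsilon\to0$, and $\int d^2(x,z)\,d\nu_\varepsilon(x)\to0$.

**Step 4.** We show that $z$ is a solution. Fix $y\in C$. The function $\Phi(\cdot,y)$ is lower semicontinuous by Lemma 2.1(ii), and it is bounded below by (2.11). The $\nu_\varepsilon$-measure of each neighbourhood of $z$ tends to $1$. Hence (2.17) gives
$$\Phi(z,y)\le\liminf_{\varepsilon\to0}\int\Phi(x,y)\,d\nu_\varepsilon(x)\le0.\qquad∎$$

Following [5], a *vector field* $M$ assigns to each $x\in X$ a possibly empty set $Mx\subset T_xX$. It is *monotone* if
$$\langle v,\log_xy\rangle+\langle v',\log_yx\rangle\le0,\qquad v\in Mx,\ v'\in My.$$
It satisfies the *range condition* if, for all $x\in X$ and $r>0$, there is $z\in X$ with $r^{-1}\log_zx\in Mz$. For monotone $M$, this point is unique by (2.9), and we denote it by $J_r^Mx$. In a Hilbert space, Minty's theorem shows that the monotone fields with the range condition are exactly the maximal monotone operators.

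**Lemma 2.5.** *Let $M$ be monotone and satisfy the range condition. For $x\in X$, $r>0$ and $v\in My$,*
$$d^2(J_r^Mx,y)+c\,d^2(J_r^Mx,x)\le d^2(x,y)+2r|v|\,d(J_r^Mx,y). \tag{2.18}$$
*Moreover, $M^{-1}0=Fix(J_r^M)$, and this set is closed and convex.*

*Proof.* Put $z=J_r^Mx$. Monotonicity gives $[x,y]_z\le r|v|d(z,y)$, and (2.2) gives (2.18). The equality $M^{-1}0=Fix(J_r^M)$ follows from the definition and uniqueness of $J_r^Mx$.

If zeros $y_n$ converge to $x$, then (2.18) with $y=y_n$ and $v=0$ gives $z=x$. Suppose next that $x$ lies on the geodesic between zeros $y$ and $y'$. If $z\ne x$, then (2.18) gives $d(y,z)+d(z,y')<d(y,y')$, which is impossible. ∎

The next lemma extends the two lemmas of Zegeye [25] on which (1.1) rests, as far as existence, uniqueness and the description of the solution set are concerned.

**Lemma 2.6.** *Let $C\subset X$ be nonempty, closed and convex, and let $W:C\to X$ be a continuous pseudocontraction. For $x\in X$ and $r>0$, there is a unique point $z=W_rx\in C$ such that*
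$$[Wz,y]_z+\frac1r[x,y]_z\le0,\qquad y\in C.$$
*Moreover, $W_r=J_r^M$ for a monotone field $M$, independent of $r$, which satisfies the range condition and has $M^{-1}0=S(C,W)$.*

*Proof.* Apply Theorem 2.4 with $u=x$ and $w=1/r$. By (2.9), its hypothesis holds with $\sigma=c/r$. For $z\in C$, put
$$Mz=\{v\in T_zX:\langle v,\log_zy\rangle+[Wz,y]_z\le0\text{ for all }y\in C\},$$
and put $Mz=\emptyset$ otherwise. This field is monotone by (2.8). The other assertions follow from its definition. ∎

**Corollary 2.7.** *If, in addition, $C$ is bounded, then $S(C,W)\neq\emptyset$. In particular, every continuous pseudocontraction of $C$ into itself has a fixed point.*

*Proof.* Fix $x\in X$, and let $z_n=W_nx$ and $v_n=n^{-1}\log_{z_n}x\in Mz_n$. Then $|v_n|\to0$. The continuous strongly convex function $h=\limsup_nd^2(\cdot,z_n)$ has a unique minimizer $z$ on $X$. By (2.18), $h(W_1z)\le h(z)$. Hence $W_1z=z$. ∎

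The following lemma replaces the weak convergence argument of the Hilbert space proof.

**Lemma 2.8.** *Let $M_1,\dots,M_m$ be monotone fields with the range condition, and let $\Omega=\bigcap_iM_i^{-1}0$ be nonempty. Let $f:X\to X$ be continuous, bounded on bounded sets and $\sigma$-strongly pseudocontractive, and let $q=P_\Omega f(q)$. Suppose that $\{y_n\}$ is bounded and that, for each $i$, there are $v_n^i\in M_iu_n^i$ with $d(u_n^i,y_n)\to0$ and $|v_n^i|\to0$. Then*
$$\liminf_{n\to\infty}\big([f(y_n),q]_{y_n}-\sigma d^2(y_n,q)\big)\ge0.$$

*Proof.* Put $u=f(q)$. If $u=q$, the assertion follows from (2.8), so assume that $u\ne q$. The sequence in question is bounded. It therefore suffices to show that its limit along each free ultrafilter $\mathcal U$ is nonnegative.

The function $\varphi(x)=\lim_{\mathcal U}d(x,y_n)$ is nonnegative, convex and $1$-Lipschitzian. Applying (2.18) to the pairs $(u_n^i,v_n^i)$, we obtain

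$$\varphi(J_1^{M_i}x)\le\varphi(x),\qquad x\in X. \tag{2.19}$$

For $0\le s<d(q,u)$, let $q_s$ be the point of the geodesic from $q$ to $u$ at distance $s$ from $q$. We first prove that

$$\varphi(q_s)\ge\varphi(q). \tag{2.20}$$

Let $0<s<\min\{1,d(q,u)\}$, and let $z$ be the unique minimizer on $X$ of $h=\varphi+s^{-2}d^2(\cdot,q)$. By (2.18) and (2.19), no $J_1^{M_i}$ increases $h$. So each of them fixes $z$, and $z\in\Omega$. Since $q=P_\Omega u$, it follows that
$$d(q_s,z)\ge d(u,z)-d(u,q_s)\ge s.$$
Also, $h(z)\le h(q)$ gives $s^{-2}d^2(z,q)\le d(z,q)$, whence $d(z,q)\le s^2\le s$.

Thus $z$ and $q_s$ lie in the closed ball of radius $s$ about $q$. On this ball, $h$ is strongly convex with constant $s^{-2}\cdot s\cot s$ by Lemma 2.1(i). Now (2.5) gives
$$\varphi(q_s)+1=h(q_s)\ge h(z)+s\cot s\ge\varphi(q)-s^2+s\cot s.$$
Since $1-s\cot s=O(s^2)$, the convex function $s\mapsto\varphi(q_s)$ has nonnegative right derivative at $0$. This proves (2.20).

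Fix $s\in(0,d(q,u))$. By (2.3) and (2.20),
$$\lim_{\mathcal U}[q,y_n]_{q_s}\ge\varphi(q_s)\big(\varphi(q_s)-\varphi(q)\big)\ge0.$$
Hence $\lim_{\mathcal U}[u,y_n]_{q_s}\le0$ by (2.7). Let $K$ bound $d(y_n,f(y_n))$ and $d(y_n,q_s)$ for all $n$ and $s$. Using (2.4), then (2.8), and then (2.4) again, we get
$$\begin{aligned}
{[f(y_n),q]_{y_n}}&\ge[f(y_n),q_s]_{y_n}-LKs\\
&\ge\sigma d^2(y_n,q_s)-[f(q_s),y_n]_{q_s}-LKs\\
&\ge\sigma d^2(y_n,q_s)-[u,y_n]_{q_s}-LK\big(s+d(f(q_s),u)\big).
\end{aligned}$$
Take the limit along $\mathcal U$, and then let $s\to0$. This gives $\lim_{\mathcal U}[f(y_n),q]_{y_n}\ge\sigma\varphi(q)^2$, as required. ∎

**Lemma 2.9** ([23]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\xi_n)a_n+\xi_n\delta_n$ for all large $n$. If $\xi_n\in[0,1]$ for large $n$, $\sum\xi_n=\infty$ and $\limsup\delta_n\le0$, then $a_n\to0$.*

## 3. Iterative algorithms

Our standing assumptions are the following.

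- $X$ is a complete CAT(0) space, or a complete CAT(1) space of diameter at most $\Delta<\pi/2$.
- $C\subset X$ is nonempty, closed and convex.
- $W:C\to X$ and $T:C\to C$ are continuous pseudocontractions, with resolvents $W_r$ and $T_r$ given by Lemma 2.6.
- $B$ is a monotone vector field on $X$ satisfying the range condition.
- $f:X\to X$ is uniformly continuous and $\sigma$-strongly pseudocontractive.
- $\Omega:=Fix(T)\cap S(C,W)\cap B^{-1}0$ is nonempty.

**Algorithm 3.1.** Choose $x_1\in X$ and sequences $\{\alpha_n\}\subset(0,1)$, $\{\beta_n\}\subset[0,1)$ and $\{r_n\}\subset(0,\infty)$. Define

$$\begin{cases}y_n=(1-\alpha_n)x_n\oplus\alpha_nf(x_n),\\ x_{n+1}=\beta_nx_n\oplus(1-\beta_n)T_{r_n}J_{r_n}^BW_{r_n}y_n,\qquad n\ge1.\end{cases} \tag{3.1}$$

**Theorem 3.2.** *Under the standing assumptions, suppose that*

(D1) $\alpha_n\to0$;

(D2) $\sum_n(1-\beta_n)\alpha_n=\infty$;

(D3) $\alpha_n/r_n^2\to0$.

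*Then the sequence (3.1) is well defined and converges in the metric of $X$ to the unique point $q\in\Omega$ satisfying*
$$[f(q),p]_q\le0,\qquad p\in\Omega. \tag{3.2}$$

*Proof.* By Lemma 2.6, the mappings $W_r$, $J_r^B$ and $T_r$ are the resolvents of monotone fields $M_1$, $M_2=B$ and $M_3$, whose common zero set is $\Omega$. By Lemma 2.5, $\Omega$ is closed and convex. Theorem 2.4, applied to $f|_\Omega$ with $w=0$, shows that (3.2) has a unique solution $q$. By (2.6), $q=P_\Omega f(q)$.

Put
$$u_n^0=y_n,\qquad u_n^i=J_{r_n}^{M_i}u_n^{i-1}\quad(i=1,2,3),\qquad R_n=\sum_{i=1}^3d^2(u_n^{i-1},u_n^i),$$
and write $e_n=d(x_n,q)$ and $g_n=d(y_n,q)$. We proceed in five steps.

**Step 1.** We estimate the two parts of an iteration. Three applications of (2.18), with $y=q$ and $v=0$, give

$$d^2(u_n^3,q)\le g_n^2-cR_n. \tag{3.3}$$

Put $\alpha_n'=\alpha_n/(1-\alpha_n)$. By (2.2) and (2.7),
$$g_n^2-e_n^2\le2[x_n,q]_{y_n}\le-2\alpha_n'[f(x_n),q]_{y_n}.$$
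Hence, by (2.4),

$$g_n^2\le e_n^2-2\alpha_n'[f(y_n),q]_{y_n}+2\alpha_n'L\,d(f(x_n),f(y_n))\,g_n. \tag{3.4}$$

**Step 2.** We show that $\{x_n\}$ is bounded. Subdividing geodesics and using uniform continuity, we find $\ell>0$ such that $d(f(x),f(y))\le1+\ell\,d(x,y)$ for all $x,y$. In particular, $f$ is bounded on bounded sets, and there is a constant $K$ with
$$d(x_n,y_n)=\alpha_nd(x_n,f(x_n))\le K\alpha_n(1+e_n).$$

Let $n$ be so large that $K\alpha_n\le\frac12$ and $4L\ell K\alpha_n\le\sigma$. Then $1+e_n\le2(1+g_n)$, and so
$$L\,d(f(x_n),f(y_n))\le L+\tfrac\sigma2(1+g_n).$$
By (2.8), we also have $[f(y_n),q]_{y_n}\ge\sigma g_n^2-d(q,f(q))g_n$. Thus (3.4) gives
$$g_n^2\le e_n^2-\sigma\alpha_n'g_n(g_n-\rho),\qquad\text{where }\rho=1+\frac{2\big(d(q,f(q))+L\big)}\sigma.$$
It follows that $g_n\le\max\{e_n,\rho\}$. By (3.3) and convexity, $e_{n+1}\le\max\{e_n,\rho\}$.

Consequently $\{x_n\}$, $\{y_n\}$ and their images under $f$ are bounded. By (D1) and uniform continuity,

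$$d(x_n,y_n)\to0,\qquad d(f(x_n),f(y_n))\to0. \tag{3.5}$$

**Step 3.** We derive a recursion for $e_n^2$. By (2.1),
$$e_{n+1}^2\le\beta_ne_n^2+(1-\beta_n)d^2(u_n^3,q).$$
Insert (3.3) and (3.4). Using (3.5), $\alpha_n'/\alpha_n\to1$ and $e_n^2-g_n^2\to0$, we obtain

$$e_{n+1}^2\le\big(1-2\sigma(1-\beta_n)\alpha_n\big)e_n^2+(1-\beta_n)\alpha_n\delta_n, \tag{3.6}$$

where

$$\delta_n=2\big(\sigma g_n^2-[f(y_n),q]_{y_n}\big)-\frac{cR_n}{\alpha_n}+\varepsilon_n,\qquad\varepsilon_n\to0. \tag{3.7}$$

**Step 4.** We show that $\limsup\delta_n\le0$. Otherwise $\delta_n\ge\delta>0$ along a subsequence. The first term in (3.7) is bounded, so $R_n=O(\alpha_n)$ along this subsequence. The vectors
$$v_n^i=r_n^{-1}\log_{u_n^i}u_n^{i-1}\in M_iu_n^i$$
then satisfy $|v_n^i|^2\le R_n/r_n^2\to0$ by (D3). Moreover, $d(u_n^i,y_n)\le\sqrt{3R_n}\to0$ by (D1). Lemma 2.8 shows that the first term in (3.7) has nonpositive upper limit along the subsequence. This contradicts $\delta_n\ge\delta$.

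**Step 5.** Apply Lemma 2.9 to (3.6), with $\xi_n=2\sigma(1-\beta_n)\alpha_n$. By (D1), (D2) and Step 4, we conclude that $e_n\to0$. ∎

We first recover the Hilbert space theorem.

**Corollary 3.3.** *Let $C$ be a closed subspace of a real Hilbert space $H$, and let $A,B,T$ be as in (1.1), with $\Omega=Fix(T)\cap VI(C,A)\cap B^{-1}0\ne\emptyset$. Suppose that $F=\mu G-\gamma V:C\to C$ is uniformly continuous and strongly monotone. Under (D1)–(D3), the sequence (1.1) with $x_1\in C$ converges strongly to the unique $q\in\Omega$ such that $\langle Fq,p-q\rangle\ge0$ for all $p\in\Omega$.*

*Proof.* Take $X=H$, $W=I-A$ and $f=(I-F)P_C$. The mapping $I-f=(I-P_C)+FP_C$ is strongly monotone on $H=C\oplus C^\perp$. The resolvents of Lemma 2.6 are those in (1.1), and all $x_n$ lie in $C$. Hence (3.1) coincides with (1.1). ∎

Jung's assumptions make $F$ Lipschitzian and strongly monotone, and (1.2) implies (D1)–(D3). Thus Corollary 3.3 contains [8, Theorem 3.2].

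Lemma 2.2 gives a purely metric condition on $f$.

**Corollary 3.4.** *In Theorem 3.2, $f$ may be any $k$-Lipschitzian self-mapping of $X$, provided that $k<1$ in the CAT(0) case and $k<\cos\Delta$ in the CAT(1) case. In particular, if $f\equiv u$, then $\{x_n\}$ converges to the point of $\Omega$ nearest to $u$.*

*Proof.* In both cases $c-kL>0$. ∎

**Remark 3.5.** The proof of Theorem 3.2 applies unchanged to any finite number of monotone fields with the range condition and a common zero. Each field may have its own parameter sequence satisfying (D3). The proof never uses nonexpansiveness of the resolvents, which fails in positive curvature even for metric projections.

The next example shows that $\cos\Delta$ cannot be replaced by a larger number in Corollary 3.4. We make no claim about the case $k=\cos\Delta$.

**Example 3.6.** *Let $0<\Delta<\pi/2$ and $\cos\Delta<k<1$. There are a closed convex set $X\subset\mathbb S^3$ of diameter at most $\Delta$, data $C,W,T,B$ as in the standing assumptions, a $k$-Lipschitzian $f:X\to X$ and a point $x_1$ such that (3.1) diverges for all parameters satisfying (D1) and (D2).*

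Choose $\theta\in(0,\Delta)$, $k_0\in(0,k)$ and $\psi\in(0,\pi/2)$ with $k_0\cos\psi>\cos\theta$. Regard $\mathbb S^3$ as the unit sphere of $\mathbb C^2$. For $\delta>0$, put
$$X=\{(\xi,w)\in\mathbb S^3:0\le\arg\xi\le\theta,\ |w|\le\delta\operatorname{Re}(e^{-i\theta}\xi)\},\qquad C=\{(\xi,w)\in X:\xi>0\},$$
$$f(\xi,w)=\Big(\sqrt{1-k_0^2|w|^2}\,e^{i\theta},\ k_0e^{i\psi}w\Big).$$
Both sets are intersections of the sphere with closed convex cones, and $\operatorname{diam}X\to\theta$ as $\delta\to0$. Take $\delta$ so small that $\operatorname{diam}X\le\Delta$ and $k_0(1-k_0^2\delta^2)^{-1/2}\le k$. Since $|w|\le\delta$ on $X$, the mapping $f$ sends $X$ into $X$ and is $k$-Lipschitzian. Let $W$ and $T$ be the identity of $C$, and let $Bx=\{0\}$ for all $x\in X$. Then $\Omega=C$ and $T_rJ_r^BW_r=P_C$.

We use the coordinate $\zeta(\xi,w)=w/\operatorname{Re}\xi$, which has three properties.

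1. Since $\zeta$ is a quotient of real linear maps and $\operatorname{Re}\xi$ is bounded away from zero on $X$,
$$\zeta((1-t)x\oplus ty)=(1-b)\zeta(x)+b\zeta(y),$$
where $b\in[0,1]$ and $b/t$ lies between two positive constants for $t\in(0,1]$.
2. The set $C$ is a cap of the sphere $\{\xi\in\mathbb R\}$, and $\zeta$ maps it homeomorphically onto the disc $|\zeta|\le\delta\cos\theta$. The number $\zeta(P_Cy)$ is the radial projection of $\zeta(y)$ onto this disc.
3. For $x=(\xi,w)\in C$,
$$\zeta(f(x))=a(x)e^{i\psi}\zeta(x),\qquad a(x)=\frac{k_0\xi}{\cos\theta\sqrt{1-k_0^2|w|^2}}.$$

As $\delta\to0$, $a(x)\to k_0/\cos\theta$ uniformly. So we may assume that $a(x)\cos\psi\ge1$ on $C$.

Choose $x_1\in C$ with $\zeta(x_1)\ne0$. Then all $x_n$ lie in $C$; put $\zeta_n=\zeta(x_n)$. By properties 1 and 3, $\zeta(y_n)=\omega_n\zeta_n$, where $\operatorname{Re}\omega_n\ge1$, $\omega_n\to1$, and $\operatorname{Im}\omega_n$ is comparable to $\alpha_n$. By properties 1 and 2,
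$$\zeta_{n+1}=m_n\zeta_n,\qquad m_n=1-b_n+b_n\tau_n\omega_n,$$
where $b_n$ is comparable to $1-\beta_n$ and $\tau_n\in[|\omega_n|^{-1},1]$ is the factor of the radial projection.

Thus $\zeta_n\ne0$ for all $n$, $m_n\to1$, and $\sum\arg m_n=\infty$ by (D2). This excludes a nonzero limit of $\zeta_n$. If $\zeta_n\to0$, then eventually $\tau_n=1$ and hence $|m_n|\ge1$, again a contradiction. Therefore $\{x_n\}$ diverges. ∎

Finally, we show why the hypothesis on $B$ is the range condition.

**Example 3.7.** *There is a maximal monotone field on a Hadamard space which does not satisfy the range condition.*

Let $Y$ consist of three half-lines glued at their origin $o$, and let $X=Y\times\mathbb R$. Let $a_j$ be the point at distance $1$ from $o$ on the $j$th half-line, and let $a'$ be the point at distance $2$ on the first. Put
$$x=(a_1,0),\qquad p=(a',1),\qquad y_2=(a_2,2),\qquad y_3=(a_3,2).$$
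The midpoint of $y_2$ and $y_3$ is $z=(o,2)$. Computing in the flat planes that contain the first half-line, we find
$$[p,y_2]_x=[p,y_3]_x=0,\qquad[p,z]_x=1.$$
So the field with graph $\{(x,\log_xp),(y_2,0),(y_3,0)\}$ is monotone. By Zorn's lemma, it has a maximal monotone extension $B$. If $B$ satisfied the range condition, Lemma 2.5 would give $0\in Bz$. Monotonicity would then force $[p,z]_x\le0$, which is false.

For $p'=(o,-1)$, the set $\{y:[p',y]_x\ge0\}$ contains $y_2$ and $y_3$ but not $z$. This is the failure of convexity mentioned in the introduction. ∎

## 4. Applications

We verify the range condition for two classes of fields. We use the following observation. If $h$ is convex and lower semicontinuous and $h(y)$ is finite, then $h\ge h(y)-1$ on a closed ball of some radius $\delta>0$ about $y$. By convexity,

$$h(z)\ge h(y)-\max\{1,d(z,y)/\delta\}\quad\text{for all }z. \tag{4.1}$$

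Let $g:X\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. For $g(z)<\infty$, put
$$\partial g(z)=\{v\in T_zX:g(y)\ge g(z)+\langle v,\log_zy\rangle\text{ for all }y\in X\},$$
and put $\partial g(z)=\emptyset$ otherwise. This field is monotone, and its zeros are the minimizers of $g$. By (2.1) and (4.1), the function $g+d^2(\cdot,x)/(2r)$ has a unique minimizer $z=\operatorname{prox}_{rg}x$. Convexity of $g$ and Lemma 2.1(ii) give $r^{-1}\log_zx\in\partial g(z)$; compare [5]. Theorem 3.2 therefore yields the following result.

**Theorem 4.1.** *Let $X,C,W,T,f$ be as in Section 3, and suppose that $\Omega=Fix(T)\cap S(C,W)\cap\operatorname{argmin}g$ is nonempty. Under (D1)–(D3), the sequence (3.1), with $\operatorname{prox}_{r_ng}$ in place of $J_{r_n}^B$, converges to the unique solution of (3.2).*

Next, let $\Theta:C\times C\to\mathbb R$ satisfy the usual conditions (see [6]):

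(A1) $\Theta(x,x)=0$;

(A2) $\Theta(x,y)+\Theta(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\Theta((1-t)x\oplus tz,y)\le\Theta(x,y)$;

(A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

Put $EP(\Theta)=\{z\in C:\Theta(z,y)\ge0\text{ for all }y\in C\}$. For $z\in C$, define
$$B_\Theta z=\{v\in T_zX:\Theta(z,y)\ge\langle v,\log_zy\rangle\text{ for all }y\in C\},$$
and put $B_\Theta z=\emptyset$ otherwise.

Kimura and Kishi [11] constructed resolvents of bifunctions in Hadamard spaces with the convex hull finite property. The proof below is Minty's classical argument, with the matrix minimax theorem in place of the KKM lemma, and it does not need that property.

**Lemma 4.2.** *The field $B_\Theta$ is monotone and satisfies the range condition, and $B_\Theta^{-1}0=EP(\Theta)$.*

*Proof.* Only the range condition needs proof. Fix $x\in X$ and $r>0$, and put $h=d^2(\cdot,x)/(2r)$. For $y\in C$, the set
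$$K(y)=\{z\in C:\Theta(y,z)+h(z)\le h(y)\}$$
is closed and convex, and it is bounded by (4.1).

Given $y_1,\dots,y_N\in C$, put $a_{ij}=\Theta(y_i,y_j)+h(y_j)-h(y_i)$. Since $a_{ij}+a_{ji}\le0$, the minimax theorem gives a probability vector $\lambda$ with $\sum_ja_{ij}\lambda_j\le0$ for all $i$. Successive geodesic convex combinations give a point $z\in C$ such that $\phi(z)\le\sum_j\lambda_j\phi(y_j)$ for every convex $\phi:C\to\mathbb R$. This point belongs to every $K(y_i)$.

For a nonempty finite set $E\subset C$, let $p_E$ be the projection of $x$ onto $\bigcap_{y\in E}K(y)$. By (2.5),
$$c\,d^2(p_E,p_{E'})\le d^2(x,p_{E'})-d^2(x,p_E),\qquad E\subset E'.$$
The net $d(x,p_E)$ is increasing and bounded. So $\{p_E\}$ converges to a point $z\in\bigcap_{y\in C}K(y)$.

For $y\in C$ and $y_t=(1-t)z\oplus ty$, we have
$$0=\Theta(y_t,y_t)\le(1-t)\Theta(y_t,z)+t\Theta(y_t,y)\le(1-t)\big(h(y_t)-h(z)\big)+t\Theta(y_t,y).$$
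Divide by $t$ and let $t\downarrow0$. By (A3) and Lemma 2.1(ii), $\Theta(z,y)\ge r^{-1}[x,y]_z$. Thus $r^{-1}\log_zx\in B_\Theta z$. ∎

**Theorem 4.3.** *Let $X,C,W,T,f$ be as in Section 3, let $\Theta$ satisfy (A1)–(A4), and suppose that $\Omega=Fix(T)\cap S(C,W)\cap EP(\Theta)$ is nonempty. Under (D1)–(D3), the sequence (3.1) with $B=B_\Theta$ converges to the unique solution of (3.2).*

*Proof.* Combine Lemma 4.2 and Theorem 3.2. ∎

**Remark 4.4.** No range condition is assumed in Theorems 4.1 and 4.3, since all three resolvents have been shown to exist. These theorems extend the applications in [8, Section 4]. If $W$ is the identity of $C$, then $S(C,W)=C$ and $W_r=P_C$, so Theorem 4.3 gives a point of $Fix(T)\cap EP(\Theta)$. With $f\equiv u$, each theorem gives the common solution nearest to $u$.
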